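# Strictly Proper Local Losses for Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which losses can train a multi-label network from one number, the probability that it assigns to the observed label vector. Such losses are called *local*. By a classical theorem, the logarithm is the only proper one. However, that theorem requires properness over all joint distributions, while a multi-label network predicts independent labels. We show that it fails in this setting, and in exactly one way. For any number $T\ge2$ of labels, the proper local losses form a two-parameter family, governed by the parity of the label vector. We then solve the problem for every log-linear model with binary features. On three or more outcomes there is only one further exception, a pair of labels with a fixed odds ratio, and its losses include a case of the Strictly Proper Asymmetric (SPA) loss. Neither classification assumes any regularity of the loss. Finally, we determine how far one term of a proper sum over retrieval queries can depart from the first-order condition for properness.

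## 1. Introduction

A multi-label network outputs one probability per label. Cheng and Vasconcelos [6] argue that its loss should be *strictly proper*, so that the true probabilities are optimal, and *asymmetric*, to cope with the scarcity of positives. Their SPA loss has both properties. They also use conditional independence of the labels to design a label pair regularizer (LPR), and to rank images by a product of label probabilities, the retrieval score.

This suggests training on the retrieval score itself. The binary cross-entropy (BCE) already does so, since it is the negative logarithm of the score of the observed label vector. Is there any other strictly proper function of that score? Can it be asymmetric?

The expected answer is no, because on three or more outcomes the logarithm is the only local proper loss [2, 17, 18]. But the proof moves probability freely among three outcomes, and independence forbids this. Product distributions form a $T$-dimensional subset of a simplex of dimension $2^T-1$.

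In fact, the answer is yes. Let $s$ be the predicted probability of the observed label vector. Charge $s-\log s$ if that vector has an even number of negative labels, and $-s$ otherwise. This loss is strictly proper for any number of independent labels. We show that it is, in essence, the only new example.

This work makes three contributions:

- A classification of the local proper losses for independent labels. An asymmetric strictly proper one exists if and only if the number of labels is odd.
- A classification for all log-linear models with binary features, including Markov random fields and constrained label spaces.
- A sharp restriction on proper sums of losses over retrieval queries. It implies that an asymmetric focal loss on one query cannot be made proper by adding continuous losses on the others.

## 2. Related Works

**Local Proper Losses.** The uniqueness of the logarithm is due to Shuford, Albert and Massengill [18] and Aczél and Pfanzagl [2]; see also [17], and [3] for densities. It holds without smoothness assumptions [1]. Later work obtains other rules by weakening locality, so that the loss may use derivatives of a density [10, 14] or probabilities of neighboring outcomes [7]. We keep locality in its strict sense and restrict the model instead. Proper losses on non-convex models have a general convex-analytic description [11], which does not identify the local ones. We are not aware of earlier classifications for the models studied here.

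**Multi-label Losses.** The focal loss [13] and the asymmetric (ASY) loss [16] were shown in [6] not to be strictly proper when applied label by label. Corollary 2 extends this to sums over queries. Label dependence has also been studied for ranking surrogates [8], where the target is an ordering rather than a probability.

**Functional Equations.** Our proofs split a loss into a separable Bregman score and a normalizing term, a standard device [14, 17]. The resulting equations are of the "sum form" studied in the axiomatics of entropy [9, 12]. In web geometry they are called abelian relations [15]. Lemma 4, which concerns two independent labels, belongs to these literatures. It is proved here only for completeness.

## 3. Towards a Classification of Local Losses

### 3.1. Preliminaries

**Notations.** A label vector is $\mathbf y\in\{-1,+1\}^T$, and its *parity* is $\chi(\mathbf y)=\prod_t y^{(t)}$. We call $\mathbf y$ even if $\chi(\mathbf y)=1$, and odd otherwise. The input is fixed and omitted. The true and predicted probabilities of $y^{(t)}=+1$ are $\eta^{(t)}$ and $\widehat\eta^{(t)}$.

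**Assumption 1.** *Given the input, the $T$ labels are mutually independent.*

The predicted probability of $\mathbf y$ is then its retrieval score

$$s_{\mathbf y}(\widehat{\boldsymbol\eta})=\prod_{t:\,y^{(t)}=+1}\widehat\eta^{(t)}\prod_{t:\,y^{(t)}=-1}\bigl(1-\widehat\eta^{(t)}\bigr). \tag{1}$$

We write $\mathcal I_T$ for the set of these distributions, as $\widehat{\boldsymbol\eta}$ ranges over $[0,1]^T$.

More generally, a *model* $\mathcal M$ is a set of distributions on a finite set $\mathcal Y$. A *local loss* charges $f_{\mathbf y}(Q(\mathbf y))$ when $Q$ is predicted and $\mathbf y$ is observed. Each $f_{\mathbf y}:[0,1]\to\mathbb R\cup\{+\infty\}$ is finite on $(0,1]$ and otherwise arbitrary. The conditional risk is

$$C(P,Q)=\sum_{\mathbf y:\,P(\mathbf y)>0}P(\mathbf y)\,f_{\mathbf y}(Q(\mathbf y)). \tag{2}$$

**Definition 1.** *A loss is proper on $\mathcal M$ if $C(P,Q)\ge C(P,P)$ for all $P,Q\in\mathcal M$. It is strictly proper if equality also implies $Q=P$.*

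Two local losses are *equivalent* if, for each $\mathbf y$, they differ by a constant on $(0,1)$. A loss is *logarithmic* if it is equivalent to $f_{\mathbf y}(s)=-w\log s$ for a single $w\ge0$. On $\mathcal I_T$ this is a multiple of the BCE.

### 3.2. Parity Loss

Given weights $w_{+},w_{-}\ge0$, the *parity loss* is

$$f_{\mathbf y}(s)=-w_\chi\log s+(w_\chi-w_{-\chi})\,s,\qquad \chi=\chi(\mathbf y), \tag{3}$$

where a term of weight zero is omitted. It is logarithmic exactly when $w_+=w_-$.

**Theorem 1.** *Let $T\ge2$. Every local loss that is proper on $\mathcal I_T$ is equivalent to a parity loss. Conversely, every parity loss with $(w_+,w_-)\ne(0,0)$ is strictly proper on $\mathcal I_T$.*

The new losses come from the identity $p^2-(1-p)^2=p-(1-p)$. Multiplying it over the labels gives

$$\sum_{\mathbf y}\chi(\mathbf y)\,Q(\mathbf y)^2=\sum_{\mathbf y}\chi(\mathbf y)\,Q(\mathbf y),\qquad Q\in\mathcal I_T. \tag{4}$$

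On the full simplex, (3) needs a nonlocal correction to be proper. By (4), that correction is constant on $\mathcal I_T$.

The theorem also gives a relative of the LPR. Take $(w_+,w_-)=(0,1)$ and sum (3) over all label pairs. The sum is strictly proper under Assumption 1, and its logarithmic penalty falls only on pairs of labels that disagree.

Extending the terminology of [6], call a loss *symmetric* if it is unchanged by $(\widehat{\boldsymbol\eta},\mathbf y)\mapsto(\mathbf 1-\widehat{\boldsymbol\eta},-\mathbf y)$. For a local loss this means $f_{\mathbf y}=f_{-\mathbf y}$. Since $\chi(-\mathbf y)=(-1)^T\chi(\mathbf y)$, Theorem 1 has the following consequence.

**Corollary 1.** *Let $T\ge2$. A strictly proper local loss on $\mathcal I_T$ that is not equivalent to a symmetric loss exists if and only if $T$ is odd. For every such $T$, odd or even, a proper local loss that uses the same function for all label vectors is logarithmic.*

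This asymmetry cannot counter label imbalance, because the weight of $\log s$ alternates with the number of positives. A proper loss whose weight grows with that number cannot be local.

### 3.3. Dependent and Constrained Labels

We next ask how much of Theorem 1 is specific to independence. Let $\phi:\mathcal Y\to\{0,1\}^D$ be an injective feature map and $\pi:\mathcal Y\to(0,\infty)$ a fixed weight. A network with output $\mathbf v\in\mathbb R^D$ predicts

$$P_{\mathbf v}(\mathbf y)\propto\pi(\mathbf y)\,e^{\langle\mathbf v,\phi(\mathbf y)\rangle}. \tag{5}$$

The closure of this family is a *binary log-linear model*. Its dimension $n$ is that of the polytope $\Pi=\operatorname{conv}\phi(\mathcal Y)$. The features can encode learned label interactions, $\pi$ a fixed co-occurrence prior, and $\mathcal Y$ any hard constraints.

One example is $\mathcal I_T$. Another is the model $\mathcal O_\kappa$ of two labels with odds ratio $\kappa>0$, defined by

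$$P(+,+)\,P(-,-)=\kappa\,P(+,-)\,P(-,+).$$

For this model we deform (3) into

$$f_{\mathbf y}(s)=-w_\chi\log s+(w_\chi-w_{-\chi})\int_0^s\frac{dt}{t+\kappa^{\chi}(1-t)},\qquad w_\pm\ge0. \tag{6}$$

At $\kappa=1$ we recover $\mathcal I_2$ and (3).

**Theorem 2.** *Let $\mathcal M$ be a binary log-linear model with $|\mathcal Y|\ge3$. It admits a non-logarithmic proper local loss if and only if, after renaming outcomes,*

1. *$\mathcal M=\mathcal I_n$ with $n\ge2$, or*
2. *$\mathcal M=\mathcal O_\kappa$ with $\kappa\ne1$.*

*In the second case, every proper local loss is equivalent to one of the form (6), and (6) is strictly proper unless $w_+=w_-=0$.*

Both exceptions have $|\mathcal Y|=2^n$. Hence the logarithm is unique for a Markov random field with free unary and pairwise parameters and at least one edge. It is also unique for $T\ge3$ labels conditioned on exactly $k$ positives, $0<k<T$, and for the model on permutations of three or more items with item-position features. In such models, $n$ can be exponentially smaller than the dimension of the simplex used by the classical theorem.

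The second exception contains a familiar loss. With unit slopes and zero biases, the partial losses of SPA [6] are $\frac1{\zeta^\pm}\log(1+e^{\mp v})$. They are proper for the probability with odds $\kappa e^v$, where $\kappa=\zeta^+/\zeta^-$. In terms of the probability $s$ of the observed class, they equal

$$\frac1{\zeta^\pm}\log\Bigl(1+\kappa^{\pm1}\,\frac{1-s}{s}\Bigr).$$

Up to constants, this is (6) with $w_\pm=1/\zeta^\pm$. So this SPA loss stays strictly proper when applied to the joint probability of a label pair, with agreement as the positive class, provided the pair has odds ratio $\zeta^+/\zeta^-$.

Table 1 collects the classification. All proofs are in the Appendix.

| Model | Proper local losses | Source |
|---|---|---|
| One label | all proper binary losses | [5, 18] |
| All distributions on $\ge3$ outcomes | logarithmic | [1, 2, 17, 18] |
| $T\ge2$ independent labels | (3) | Theorem 1 |
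| Two labels with fixed odds ratio | (6) | Theorem 2 |
| Any other binary log-linear model on $\ge3$ outcomes | logarithmic | Theorem 2 |

Table 1. Proper local losses, up to equivalence.

## 4. Losses on Retrieval Queries

A retrieval query $\omega$ prescribes the values of a nonempty set of labels, whose size is its *length*. Its score $s_\omega$ is the product (1) over those labels. For length one we keep only the positive query, since the negative one is its complement. A *query loss* applies a binary loss to each query:

$$\ell(\widehat{\boldsymbol\eta},\mathbf y)=\sum_{\omega\text{ satisfied by }\mathbf y}\ell^\omega_{+1}\bigl(s_\omega(\widehat{\boldsymbol\eta})\bigr)+\sum_{\omega\text{ violated by }\mathbf y}\ell^\omega_{-1}\bigl(s_\omega(\widehat{\boldsymbol\eta})\bigr). \tag{7}$$

In this section $T\ge2$, and the partial losses are continuous on $(0,1)$ and may be zero. Properness is required under Assumption 1, but only for $\boldsymbol\eta,\widehat{\boldsymbol\eta}\in(0,1)^T$.

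The *defect* of $\omega$ is

$$g_\omega(s)=s\,(\ell^\omega_{+1})'(s)+(1-s)\,(\ell^\omega_{-1})'(s),$$

with derivatives taken in the sense of distributions. A proper binary loss has defect zero. In a sum, however, the defects of different queries can cancel. The next result identifies the defects that can be canceled.

**Theorem 3.** *If (7) is proper, every query of length at least two has a defect of the form*

$$g_\omega(s)=A(\log s)+\frac{B(\log s)}s+\alpha s+\beta s^2, \tag{8}$$

*where $A,B$ are polynomials with $\deg A\le T-1$ and $\deg B\le T-2$. Conversely, for each such query, every function (8) is its defect in some strictly proper query loss.*

Recall the ASY loss [16], which is the asymmetric focal loss when $m=0$:

$$\ell_{+1}(s)=-(1-s)^{\gamma^+}\log s,\qquad \ell_{-1}(s)=-(s-m)_+^{\gamma^-}\log\bigl(1-(s-m)_+\bigr). \tag{9}$$

**Corollary 2.** *Let $\gamma^\pm>0$ and $m\ge0$. If some query, of any length, carries the loss (9), then (7) is not proper, whatever the losses on the other queries.*

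Theorem 3 also shows that Theorem 1 does not depend on probabilities equal to 0 or 1, which a sigmoid never outputs.

**Corollary 3.** *A local loss that is continuous on $(0,1)$ and proper for $\boldsymbol\eta,\widehat{\boldsymbol\eta}\in(0,1)^T$ is equivalent to a parity loss.*

## 5. Conclusion

Locality does not single out the cross-entropy for independent labels. One extra degree of freedom remains, and it is tied to parity. Among binary log-linear models on three or more outcomes, the only other exception is a label pair with a fixed odds ratio. These results concern the population risk, and we make no claim that the new losses improve on the BCE with finite data. Models with non-binary features are not covered.

## Appendix

### A. Necessary Conditions

Fix a binary log-linear model with $|\mathcal Y|\ge3$ and a proper local loss. Each $\phi(\mathbf y)$ is a vertex of $\Pi$, so we identify faces of $\Pi$ with sets of outcomes.

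For a face $F$, let $\mathcal M_F=\{P_{\mathbf v}(\cdot\mid F):\mathbf v\in\mathbb R^D\}$. Sending $\mathbf v$ to infinity in a direction that exposes $F$ shows that $\mathcal M_F\subset\mathcal M$. If $F$ is an edge or a triangle, $\mathcal M_F$ consists of all positive distributions on $F$. In this section we use properness only for pairs $P,Q$ in a common $\mathcal M_F$.

For $s\in(0,1)$, define

$$G_{\mathbf y}(s)=sf_{\mathbf y}(s)-\int_{1/2}^sf_{\mathbf y}(t)\,dt. \tag{10}$$

The first assertion below shows that the integral exists.

**Lemma 1.** *Each $f_{\mathbf y}$ and each $G_{\mathbf y}$ is nonincreasing on $(0,1)$. For every face $F$ of positive dimension, $\Gamma_F(P)=\sum_{\mathbf y\in F}G_{\mathbf y}(P(\mathbf y))$ is constant on $\mathcal M_F$.*

*Proof.* Take an edge $\{\mathbf y,\mathbf y'\}$ and $0<s<t<1$. Put $X=f_{\mathbf y}(t)-f_{\mathbf y}(s)$ and $Z=f_{\mathbf y'}(1-t)-f_{\mathbf y'}(1-s)$. Properness gives

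$$sX+(1-s)Z\ge0\ge tX+(1-t)Z.$$

Eliminating $Z$ gives $(s-t)X\ge0$, so $f_{\mathbf y}$ is nonincreasing. Consequently,

$$G_{\mathbf y}(t)-G_{\mathbf y}(s)=sX+\int_s^t\bigl(f_{\mathbf y}(t)-f_{\mathbf y}(x)\bigr)dx\le0.$$

For $P,Q\in\mathcal M_F$, (10) gives

$$C(P,Q)-C(P,P)=\Gamma_F(Q)-\Gamma_F(P)+\sum_{\mathbf y\in F}\int_{P(\mathbf y)}^{Q(\mathbf y)}\bigl(f_{\mathbf y}(t)-f_{\mathbf y}(Q(\mathbf y))\bigr)dt.$$

The left side is nonnegative, and remains so when $P$ and $Q$ are exchanged. Hence

$$|\Gamma_F(Q)-\Gamma_F(P)|\le\sum_{\mathbf y\in F}|Q(\mathbf y)-P(\mathbf y)|\,\bigl|f_{\mathbf y}(Q(\mathbf y))-f_{\mathbf y}(P(\mathbf y))\bigr|.$$

Join two members of $\mathcal M_F$ by a segment in $\mathbf v$. Along it, each probability is analytic, hence piecewise monotone, and stays in a compact subset of $(0,1)$. Its composition with $f_{\mathbf y}$ therefore has bounded variation. Summing the last inequality over partitions of the segment with mesh tending to zero proves that $\Gamma_F$ is constant. ∎

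In particular, on each edge,

$$G_{\mathbf y}(s)+G_{\mathbf y'}(1-s)\ \text{ is constant in } s. \tag{11}$$

If $G_{\mathbf y}$ is continuously differentiable, then (10) shows first that $f_{\mathbf y}$ is continuous, and then that it is differentiable with $sf'_{\mathbf y}(s)=G'_{\mathbf y}(s)$.

**Lemma 2.** *If $\Pi$ has a triangular 2-face, the loss is logarithmic.*

*Proof.* On the triangle we use the classical argument. By Lemma 1, $G_1(r)+G_2(s)+G_3(1-r-s)$ is constant for $r,s>0$ with $r+s<1$. Applying $\partial_r\partial_s$ in the sense of distributions gives $G_3''=0$. Since $G_3$ is monotone, it is affine, with some slope $-w\le0$.

By (11), a neighbor of a vertex with affine $G_{\mathbf y}$ has an affine function of the same slope. The graph of a polytope is connected, so $sf'_{\mathbf y}(s)=-w$ for all $\mathbf y$. ∎

Now suppose that $\Pi$ is a cube, with vertices $\{-1,+1\}^n$. By (11) and connectivity, there is one nonincreasing $G$ such that, up to constants, $G_{\mathbf y}(s)=G(s)$ for even $\mathbf y$ and $G_{\mathbf y}(s)=-G(1-s)$ for odd $\mathbf y$.

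The *odds ratio* of a square face is the product of $\pi$ over its even vertices, divided by the product over its odd vertices.

**Lemma 3.** *If some square face has odds ratio $\kappa$, there are $w_\pm\ge0$ such that, for all $\mathbf y$,*

$$G_{\mathbf y}'(s)=sf'_{\mathbf y}(s)=-\frac{w_\chi\,\kappa^\chi(1-s)+w_{-\chi}\,s}{\kappa^\chi(1-s)+s},\qquad\chi=\chi(\mathbf y). \tag{12}$$

*Thus the loss is equivalent to (6).*

*Proof.* Write $a,d$ for the probabilities of the even vertices of the face, and $b,c$ for those of the odd ones. Then $\mathcal M_F$ consists of all positive distributions with $ad=\kappa bc$. For $0<a<a+h<1$, one such distribution is

$$b=1-a-h,\qquad d=\rho h,\qquad c=(1-\rho)h,\qquad\text{where }\rho=\frac{\kappa b}{a+\kappa b}.$$

By Lemma 1,

$$G(a)-G(a+h)+G(\rho h)-G\bigl(1-(1-\rho)h\bigr)$$

does not depend on $a$ or $h$. As $h\to0$, we have $\rho=\rho_a+O(h)$, where $\rho_a=\kappa(1-a)/(a+\kappa(1-a))\in(0,1)$.

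Let $h\to0$ at a continuity point $a$ of $G$. By monotonicity, $G(0+)$ and $G(1-)$ must both be finite, and the constant is their difference. Define the bounded nonnegative functions $U(x)=G(0+)-G(x)$ and $V(x)=G(1-x)-G(1-)$. Then, for all admissible $a,h$,

$$G(a)-G(a+h)=U(\rho h)+V\bigl((1-\rho)h\bigr). \tag{13}$$

A monotone function is differentiable almost everywhere. At one such point $a$, the left side of (13) is $O(h)$. It follows that $U(x),V(x)\le Kx$ for some $K$ and all $x$. Substituting this into (13) shows that $G$ is $K$-Lipschitz, and therefore so are $U$ and $V$. At every differentiability point we now have

$$-G'(a)=\lim_{h\to0}\frac{U(\rho_ah)+V((1-\rho_a)h)}{h}.$$

The functions $e^\tau U(e^{-\tau})$ and $e^\tau V(e^{-\tau})$ take values in $[0,K]$. Choose $L_j\to\infty$ such that their averages over $\tau\in[1,L_j]$ converge, to $w_+$ and $w_-$ respectively. Shifting $\tau$ by a constant does not change these limits. Setting $h=e^{-\tau}$ above and averaging gives

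$$-G'(a)=w_+\rho_a+w_-(1-\rho_a).$$

This holds almost everywhere. It then holds everywhere, because $G$ is Lipschitz and the right side is continuous. This is (12) for even $\mathbf y$. For odd $\mathbf y$, use $G'_{\mathbf y}(s)=G'(1-s)$. ∎

### B. Proof of Theorems 1 and 2

**Necessity on $\mathcal I_T$ and $\mathcal O_\kappa$.** This is Lemma 3, with $\kappa=1$ for $\mathcal I_T$.

**Sufficiency.** The loss (6) satisfies (12). If the weights are not both zero, then $f'_{\mathbf y}<0$ on $(0,1)$. Put

$$\Gamma(Q)=\sum_{\mathbf y}\int_0^{Q(\mathbf y)}tf'_{\mathbf y}(t)\,dt.$$

For all distributions $P,Q$, including those with zero entries,

$$C(P,Q)-C(P,P)=\Gamma(Q)-\Gamma(P)+\sum_{\mathbf y}\int_{P(\mathbf y)}^{Q(\mathbf y)}\bigl(P(\mathbf y)-t\bigr)f'_{\mathbf y}(t)\,dt.$$

Each of the last integrals lies in $[0,+\infty]$ and is positive when $P(\mathbf y)\ne Q(\mathbf y)$. So it suffices to show that $\Gamma$ is constant on the model.

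For $\kappa=1$,

$$\Gamma(Q)=-\frac{w_++w_-}2+\frac{w_+-w_-}2\sum_{\mathbf y}\chi(\mathbf y)\bigl(Q(\mathbf y)^2-Q(\mathbf y)\bigr).$$

This is constant on $\mathcal I_T$ by (4), which completes the proof of Theorem 1.

For $\kappa\ne1$, integrating (12) gives

$$\Gamma(Q)=\frac{\kappa w_+-w_-}{1-\kappa}-\frac{\kappa(w_+-w_-)}{(1-\kappa)^2}\log R(Q), \tag{14}$$

where

$$R(Q)=\frac{\prod_{\mathbf y\text{ even}}\bigl(1+(\kappa^{-1}-1)Q(\mathbf y)\bigr)}{\prod_{\mathbf y\text{ odd}}\bigl(1+(\kappa-1)Q(\mathbf y)\bigr)}.$$

On $\mathcal O_\kappa$ we have $a+d=1-b-c$ and $ad=\kappa bc$. The numerator therefore equals

$$\kappa^{-1}\bigl[1+(\kappa-1)(b+c)+(\kappa-1)^2bc\bigr].$$

The bracket is the denominator, so $R\equiv1/\kappa$ and $\Gamma$ is constant.

**No other model is exceptional.** Suppose that $\mathcal M$ has a non-logarithmic proper local loss.

Some $n$ coordinates of $\mathbb R^D$ parametrize the affine hull of $\Pi$. They map $\mathcal Y$ injectively into $\{0,1\}^n$, so $|\mathcal Y|\le2^n$ and $n\ge2$. By Lemma 2, $\Pi$ has no triangular 2-face. We use the theorem of Blind and Blind [4]: *an $n$-dimensional convex polytope with no triangular 2-face has at least $2^n$ vertices.*

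Thus these $n$ coordinates map $\mathcal Y$ onto $\{0,1\}^n$, and the remaining features are affine functions of them. After renaming outcomes, $\mathcal M$ is the closure of the family $P_{\mathbf v}(\mathbf y)\propto\pi(\mathbf y)e^{\langle\mathbf v,\mathbf y\rangle}$ on $\{-1,+1\}^n$. If $n=2$, this is some $\mathcal O_\kappa$.

Let $n\ge3$. Lemma 3 applies to every square face, with the same function $G$. By (12),

$$w_+=-G'(0+),\qquad w_-=-G'(1-),\qquad -G'(1/2)=\frac{\kappa w_++w_-}{\kappa+1}.$$

The loss is not logarithmic, so $w_+\ne w_-$, and these equations determine $\kappa$. All square faces therefore have the same odds ratio.

It follows that $\log\pi(\mathbf y)-\frac14\chi(\mathbf y)\log\kappa$ has zero mixed difference on every square. It is thus affine in $\mathbf y$, and can be absorbed into $\mathbf v$ and the normalization. We may assume that $\pi=r:=\sqrt\kappa$ on even vertices and $\pi=1$ on odd ones.

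Suppose that $\kappa\ne1$, and take a three-dimensional face $F$. By Lemma 1 and (14), $R$ is constant on $\mathcal M_F$. By continuity, it equals its value $r^{-2}$ at a point mass. But $\mathcal M_F$ contains the distribution with mass $r/(4r+4)$ on each even vertex and $1/(4r+4)$ on each odd vertex. There,

$$R=\left(\frac{3r+1}{r(r+3)}\right)^4.$$

Equating the two values gives $r(r+3)^2=(3r+1)^2$, that is, $(r-1)^3=0$. This contradicts $\kappa\ne1$. Hence $\kappa=1$ and $\mathcal M=\mathcal I_n$. ∎

### C. Proof of Theorem 3

Let $\theta=s\,\frac{d}{ds}$ and $\mathcal D_k=\theta^k(\theta-1)^k(\theta-2)(\theta-3)$. The kernel of $\mathcal D_k$ on $(0,1)$ is

$$W_k=\operatorname{span}\{\log^js,\ s\log^js\ \ (0\le j<k),\ \ s^2,\ s^3\}.$$

The operator $\theta$ commutes with dilations of $s$, so $W_k$ is invariant under them.

**Lemma 4** (cf. [9, 12, 15])**.** *Let $T=2$ and $\boldsymbol\eta=(p,q)$. If distributions $h_{\mathbf y}$ on $(0,1)$ satisfy $\sum_{\mathbf y}h_{\mathbf y}(s_{\mathbf y})=0$ on $(0,1)^2$, then each $h_{\mathbf y}$ lies in $\operatorname{span}\{1,\log s,s,s^2\}$.*

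*Proof.* The maps $s_{\mathbf y}$ are submersions, so the compositions are defined and obey the chain rule. Put $E_{\mathbf y}=(\theta h_{\mathbf y})(s_{\mathbf y})$ and $M=\sum_{\mathbf y}E_{\mathbf y}$. Differentiating the hypothesis in $p$ and in $q$ gives $E_{++}+E_{+-}=pM$ and $E_{++}+E_{-+}=qM$. With $N=E_{++}-pqM$, this says

$$E_{\mathbf y}=s_{\mathbf y}M+\chi(\mathbf y)N.$$

Write $\chi(\mathbf y)s_{\mathbf y}=xz$, where $x\in\{p,p-1\}$ and $z\in\{q,q-1\}$. Since $dE_{\mathbf y}\wedge ds_{\mathbf y}=0$,

$$x\,(xzM_p+N_p)-z\,(xzM_q+N_q)=0.$$

Substitute $x^2=(2p-1)x+p(1-p)$, and likewise for $z^2$. The result is a linear combination of $xz$, $z$ and $x$ that vanishes for all four choices of $(x,z)$. Its coefficients must vanish:

$$(2p-1)M_p=(2q-1)M_q,\qquad N_q=p(1-p)M_p,\qquad N_p=q(1-q)M_q.$$

Work in one of the open quadrants cut out by $p=\frac12$ and $q=\frac12$. The first equation gives $M=\mu(u)$, where $u=(2p-1)(2q-1)$. Equating the mixed derivatives of $N$ gives

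$$\bigl[(2q-1)^2-(2p-1)^2\bigr]\mu''(u)=0.$$

Every level curve of $u$ contains points where the bracket is nonzero, so $\mu$ is affine. Then $N$ is determined up to a constant. On the quadrant, the solutions $(E_{\mathbf y})$ thus form a space of dimension at most three.

Three independent solutions come from $h_{\mathbf y}=s-\frac14$, $h_{\mathbf y}=\chi(\mathbf y)\log s$ and $h_{\mathbf y}=\chi(\mathbf y)(s^2-s)$. Hence $\theta h_{\mathbf y}$ is a polynomial of degree at most two on the range of $s_{\mathbf y}$ over each quadrant. These ranges include $(0,\frac12)$ and $(\frac14,1)$, which overlap and cover $(0,1)$. ∎

**Stationarity.** Suppose that (7) is proper, with conditional risk $C(\boldsymbol\eta,\widehat{\boldsymbol\eta})$. The continuous function

$$G_\omega(s)=s\,\ell^\omega_{+1}(s)+(1-s)\,\ell^\omega_{-1}(s)-\int_{1/2}^s\bigl(\ell^\omega_{+1}-\ell^\omega_{-1}\bigr)$$

has derivative $g_\omega$. Let $\varphi\ge0$ be smooth with compact support in $(0,1)^T$, and consider

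$$\mathbf h\mapsto\int\varphi(\boldsymbol\eta)\,C(\boldsymbol\eta,\boldsymbol\eta+\mathbf h)\,d\boldsymbol\eta.$$

A change of variables shows that this function is smooth near $\mathbf 0$. It is minimal at $\mathbf 0$, so its gradient vanishes there. As $\varphi$ is arbitrary, $\sum_\omega g_\omega(s_\omega)\nabla s_\omega=0$ in the sense of distributions. Therefore

$$\sum_\omega G_\omega(s_\omega(\boldsymbol\eta))\ \text{ is constant on }(0,1)^T. \tag{15}$$

**Two labels.** Consider a query of length at least two. We may assume that it involves labels 1 and 2. Fix $\eta^{(3)},\dots,\eta^{(T)}$, and for $\mathbf y\in\{-1,+1\}^2$ put

$$H_{\mathbf y}(s)=\sum_\nu G_{(\mathbf y,\nu)}(s\,s_\nu).$$

Here $\nu$ ranges over all partial assignments of labels $3,\dots,T$, with $s_\emptyset=1$. Apply the mixed derivative in $\eta^{(1)},\eta^{(2)}$ to (15). Terms that do not involve both labels disappear, leaving

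$$\sum_{\mathbf y}\chi(\mathbf y)\,\bigl(s^{-1}\theta^2H_{\mathbf y}\bigr)(s_{\mathbf y})=0.$$

By Lemma 4, $H_{\mathbf y}\in W_2$.

**The remaining labels.** Replace each $G_\omega(s)$ by $\int G_\omega(\tau s)\psi(\tau)\,d\tau$, where $\psi$ is a smooth probability density supported in $(1-\epsilon,1)$. The new functions are smooth, and dilation invariance preserves the property $H_{\mathbf y}\in W_2$. The functions $k_\nu=\mathcal D_2G_{(\mathbf y,\nu)}$ then satisfy

$$\sum_\nu k_\nu(s\,s_\nu)=0\qquad\text{for all }s,\eta^{(3)},\dots,\eta^{(T)}\in(0,1).$$

Fix $\eta^{(4)},\dots,\eta^{(T)}$, and group the terms according to whether label 3 is absent, positive or negative. With $x=s\eta^{(3)}$ and $z=s(1-\eta^{(3)})$, the identity becomes

$$K_0(x+z)+K_+(x)+K_-(z)=0\qquad(x,z>0,\ x+z<1).$$

Applying $\partial_x\partial_z$ shows that $K_0$ is affine, and then so are $K_\pm$. Thus $\theta(\theta-1)$ annihilates each group. This yields three identities of the same kind with one label fewer.

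After $T-2$ such steps, $\mathcal D_TG_{(\mathbf y,\nu)}=0$ for every $\nu$. Since $W_T$ is finite-dimensional, letting $\epsilon\to0$ shows that the original functions also lie in $W_T$. Differentiating gives (8).

**Converse.** Let $\omega_0$ have length at least two and label set $S_0$. Given any continuous solution of (15), start from the BCE and add $G_\omega$ to both partial losses of each query $\omega$. The total loss changes by a constant, so it remains strictly proper, and the defect of $\omega_0$ becomes $G'_{\omega_0}$. It suffices to find solutions whose components $G_{\omega_0}$ span $W_T$. In the identities below, functions of a negative query of length one are absorbed into the positive query.

For $0\le j<T$ and any $\mathbf y$,

$$\sum_{S\subseteq\{1,\dots,T\}}(-1)^{|S|}\log^js_{\mathbf y|_S}=0,$$

since this is a $T$-fold difference of a polynomial of degree $j$. Choosing $\mathbf y$ to satisfy $\omega_0$ produces $\log^js$. Multiplying instead by $s_{\mathbf y}$ and summing over $\mathbf y$ produces $s\log^js$. Identity (4) on $S_0$ produces $s^2-s$. Finally, multiplying

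$$p^3+(1-p)^3=\tfrac32\bigl(p^2+(1-p)^2\bigr)-\tfrac12$$

over the labels of $S_0$ produces $s^3-(3/2)^{|S_0|}s^2$. These functions span $W_T$. ∎

### D. Proof of Corollaries 2 and 3

*Proof of Corollary 2.* Suppose that (7) is proper. For queries of length at least two, $G_\omega\in W_T$. For a query of length one, fixing the other labels in (15) gives $G_\omega(s)=H(s)+\widetilde H(1-s)$ with $H,\widetilde H\in W_T$. In both cases, the defect equals $A(\log s)+B(\log s)/s$ plus a function analytic at $0$, for some polynomials $A,B$. Its expansion at $0$ in the functions $s^\alpha\log^js$ has no term $s\log s$.

The defect of (9) is

$$-(1-s)^{\gamma^+}+\gamma^+(1-s)^{\gamma^+-1}s\log s+(1-s)\,\ell_{-1}'(s).$$

Near $0$, the last term vanishes if $m>0$, and equals $s^{\gamma^-}$ times an analytic function if $m=0$. The coefficient of $s\log s$ is therefore $\gamma^+>0$, a contradiction. ∎

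*Proof of Corollary 3.* A local loss is a query loss that uses only queries of length $T$, with $\ell^\omega_{-1}=0$. By Appendix C,

$$G_{\mathbf y}(s)=A_{\mathbf y}(\log s)+sB_{\mathbf y}(\log s)+c_{\mathbf y}s^2+d_{\mathbf y}s^3$$

for polynomials $A_{\mathbf y},B_{\mathbf y}$, and $sf'_{\mathbf y}=G'_{\mathbf y}$.

Analytic continuation around $\eta^{(t)}=0$ and $\eta^{(t)}=1$ adds independent integer multiples of $2\pi i$ to the $2T$ functions $\log\eta^{(t)}$ and $\log(1-\eta^{(t)})$. Thus (15) remains a polynomial identity when they are replaced by independent variables. Let $\lambda_{\mathbf y}$ be the sum of the $T$ variables that replaces $\log s_{\mathbf y}$.

Setting $\boldsymbol\eta$ to the vertex corresponding to $\mathbf y$ shows that $B_{\mathbf y}(\lambda_{\mathbf y})+\sum_{\mathbf y'}A_{\mathbf y'}(\lambda_{\mathbf y'})$ is constant. Since $\lambda_{\mathbf y}$ and $\lambda_{-\mathbf y}$ involve disjoint variables, every $B_{\mathbf y}$ is constant, and so is $\sum_{\mathbf y}A_{\mathbf y}(\lambda_{\mathbf y})$.

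Suppose that the largest degree of the $A_{\mathbf y}$ is $j\ge1$. Setting all the variables equal shows that their coefficients $a_{\mathbf y}$ of degree $j$ sum to zero, so both signs occur. For some $\mathbf y$, therefore,

$$f_{\mathbf y}(s)\sim-j\,a_{\mathbf y}\,s^{-1}\log^{j-1}s\to-\infty\qquad(s\to0).$$

Predict probability $\delta$ for each coordinate of this $\mathbf y$. Its score is $\delta^T$, while every other score is at least of order $\delta^{T-1}$. Its term dominates the risk, which tends to $-\infty$ as $\delta\to0$. This contradicts properness.

Hence every $A_{\mathbf y}$ is constant, and each $f_{\mathbf y}$ is a multiple of $\log s$ plus a polynomial. Given a face of the cube, set $\widehat\eta^{(t)}=\eta^{(t)}$ for the labels that it fixes, and let these tend to their values on the face. The contribution of outcomes outside the face tends to zero, because $s\log s\to0$. The loss is therefore proper on every $\mathcal M_F$. This is all that Appendix A uses, so Lemma 3 with $\kappa=1$ gives (3). ∎
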